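# The Stopping Rule of SARAH+ in Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** SARAH+ ends an inner loop of SARAH once the recursive gradient has shrunk by a fixed factor. It was proposed for nonconvex losses as a heuristic. We prove that it attains the optimal nonconvex complexity, up to a logarithmic number of extra data passes. When the components have little negative curvature, it is polynomially faster than SARAH with any constant parameters. The choice of restart point is decisive: of three natural choices, one gives the optimal rate, one loses exactly a logarithmic factor, and one is almost as slow as gradient descent.

## 1 Introduction

This paper concerns the problem

$$\min_{w\in\mathbb R^d}\Big\{P(w)=\frac1n\sum_{i=1}^n f_i(w)\Big\},\tag{1}$$

with $n\ge2$ smooth, possibly nonconvex components. We assume that $P$ has a global minimizer $w_*$, and write $\Delta=P(\tilde w_0)-P(w_*)$ for the initial gap. A point $w$ is *$\epsilon$-accurate* if $\|\nabla P(w)\|^2\le\epsilon$. Complexity is measured in component gradient evaluations (IFO calls).

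Nguyen, Liu, Scheinberg and Takáč introduced SARAH in [1] and analyzed its inner loop for nonconvex losses in [2]. Its recursive estimator was later shown to give complexity $O(n+\sqrt nL\Delta/\epsilon)$ for $L$-smooth components, in SPIDER [3], in SARAH itself [4], and in PAGE [5]. Peng, Tang and Jia [6] proved a matching lower bound for all randomized algorithms.

Both [1] and [2] also recommend SARAH+, which leaves the inner loop when the recursive gradient satisfies $\|v_t\|^2\le\gamma\|v_0\|^2$. In [2] this is justified by analogy with the convex case. The lack of a guarantee is pointed out in [4]. That paper counts iterations for a modification on convex problems, but does not bound the number of full gradients.

The rule has been viewed as a way to avoid tuning the loop length. We ask whether it changes the complexity of the method. It could hurt, since every early stop costs a full gradient. It could also help, since it interrupts the loop before the estimation error dominates the step.

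Both effects occur. To describe them, let the curvature of each $f_i$ lie in $[-\sigma,L]$, so that $\sigma=L$ is the general smooth case. Table 1 lists bounds for this class.

**Table 1.** The factor multiplying $\Delta/\epsilon$ in the IFO complexity, for small $\epsilon$.

| Method | $L/n\le\sigma\le L$ | $\sigma=L/\sqrt n$ |
|---|---|---|
| GD | $O(nL)$ | $O(nL)$ |
| SPIDER, SARAH, PAGE [3, 4, 5] | $O(\sqrt nL)$ | $O(n^{1/2}L)$ |
| Natasha1 [7] | $O(n^{2/3}(L\sigma^2)^{1/3})$ | $O(n^{1/3}L)$ |
| RapGrad [8] | $\tilde O(n\sigma+\sqrt{n\sigma L})$ | $\tilde O(n^{1/2}L)$ |
| **SARAH, lower bound** (Theorem 2) | $\Omega(\min\{\sqrt nL,(n^2L^2\sigma)^{1/3}\})$ | $\Omega(n^{1/2}L)$ |
| **SARAH+** (Corollary 1) | $O(L\log n+\sqrt{n\sigma L})$ | $O(n^{1/4}L)$ |

The closest analysis is that of PAGE by Condat and Richtárik [9]. They allow learning rates of order $1/(L+\sqrt{n\sigma L})$, but their Lyapunov function can then start far above $\Delta$. In terms of $\Delta$, their complexity remains $O(n+\sqrt nL\Delta/\epsilon)$ for every $\sigma$.

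**Our contributions.**

- We bound the total complexity of SARAH+ for every $\gamma\in(0,1)$. With a suitable restart point it is $O\big(n\log(2+L\Delta/\epsilon)+(L\log n+\sqrt{n\sigma L})\Delta/\epsilon\big)$. Linear convergence on gradient dominated functions follows.
- We show that the speedup is due to the stopping rule. Without it, the lower bound in Table 1 holds for every constant learning rate $\eta\le1/L$, loop length and batch size.
- We determine the effect of the restart point. For $\sigma=L$, the three options of Section 2 give the factors $\sqrt n$, $\sqrt n\log n$ and at least $n/\operatorname{polylog}n$ in front of $L\Delta/\epsilon$.

## 2 The SARAH+ Algorithm

SARAH+ generates outer iterates $\tilde w_1,\tilde w_2,\dots$ by repeating the loop in Figure 1.

> **Figure 1: One outer iteration of SARAH+.**
>
> **Input:** $w_0=\tilde w_{s-1}$, learning rate $\eta$, batch size $b$, ratio $\gamma\in(0,1)$, and a cap $J\le m$.
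>
> Set $v_0=\nabla P(w_0)$, $w_1=w_0-\eta v_0$ and $t=1$.
>
> **While** $\|v_{t-1}\|^2>\gamma\|v_0\|^2$ and $t<J$:
> 1. Draw a uniformly random set $I_t\subseteq\{1,\dots,n\}$ of size $b$.
> 2. Set $v_t=v_{t-1}+\frac1b\sum_{i\in I_t}[\nabla f_i(w_t)-\nabla f_i(w_{t-1})]$.
> 3. Set $w_{t+1}=w_t-\eta v_t$ and increase $t$ by one.
>
> **Output:** one of $w_0,\dots,w_T$, where $T$ is the final value of $t$.

The version in [1] returns the last iterate. The version in [2, Figure 3] draws the output index uniformly from $\{0,\dots,m\}$, although the loop may end before that iterate exists. One can then either clip the index at the end of the loop or draw it among the computed iterates. This gives three options.

- **Clipped:** $J$ is uniform on $\{1,\dots,m\}$, and the output is $w_T$.
- **Last:** $J=m$, and the output is $w_T$.
- **Uniform:** $J=m$, and the output is uniform among $w_0,\dots,w_T$.

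In the clipped option we draw the index in advance and omit the idle index $0$. This changes the expected cost by at most a constant factor. Random loop lengths are a familiar device in variance reduction [5, 10].

Each outer iteration begins with an exact gradient, so the algorithm can recognize an accurate outer iterate. Let $S$ be the first $s$ for which $\tilde w_s$ is $\epsilon$-accurate. Let $\mathcal N$ be the number of IFO calls up to and including the evaluation of $\nabla P(\tilde w_S)$.

## 3 Convergence Analysis

We first study one inner loop and then sum over the outer iterations. All proofs are in the supplementary material.

**Assumption 1** ($L$-smooth). Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2** ($\sigma$-weakly convex). Every $f_i+\frac\sigma2\|\cdot\|^2$ is convex, where $0\le\sigma\le L$.

Assumption 1 implies Assumption 2 with $\sigma=L$. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ are positive and depend only on $\gamma$.

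Within one loop, $w_0$ is fixed and $\mathcal F_j$ is generated by $J,I_1,\dots,I_{j-1}$. Define

$$\rho=\frac{n-b}{b(n-1)},\qquad \xi_t=v_t-\nabla P(w_t),\qquad V_t=\sum_{j=0}^{t-1}\|v_j\|^2,$$

$$y_j=v_j-v_{j-1},\qquad q_j=-\eta(L-\sigma)\,y_j^\top v_{j-1}+\eta^2\sigma L\|v_{j-1}\|^2 .$$

The error $\xi_t$ is a martingale with $\xi_0=0$ and increments $y_j-\mathbb E[y_j\mid\mathcal F_j]$. The first lemma is a pathwise form of the telescoping argument of [1, Lemma 3], combined with the inequality in [9, Lemma 2.1].

**Lemma 1.** *Under Assumptions 1 and 2, let $\eta\le1/L$. Then*

$$\|y_j\|^2\le q_j\le\eta^2L^2\|v_{j-1}\|^2,\qquad \|v_j\|\le(1+\eta\sigma)\|v_{j-1}\|,\tag{2}$$

$$\sum_{j=1}^tq_j\le\eta L\|v_0\|^2+2\eta^2\sigma LV_t,\qquad \mathbb E\big[\|\xi_j-\xi_{j-1}\|^2\mid\mathcal F_j\big]\le\rho\,\mathbb E[q_j\mid\mathcal F_j].\tag{3}$$

We use learning rates satisfying

$$\eta\le\frac{c_0}{L\log(2m)+\sqrt{\rho m\sigma L}}.\tag{4}$$

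The two terms in the first bound of (3) split the error into two parts.

**Lemma 2.** *For each $\theta\in(0,1]$ there is $c_0=c_0(\theta)>0$ with the following property. Under Assumptions 1 and 2 and condition (4), we have $\eta L\le\theta$, and there is a random variable $R\ge0$ with*

$$\max_{t<T}\|\xi_t\|\le\theta\|v_0\|+R,\qquad \mathbb E[R^2]\le\frac{\theta^2}{m}\mathbb E[V_T].$$

From now on, $\theta=\min\{\sqrt{\gamma/24},\,(1-\sqrt\gamma)/4\}$ and $c_0=c_0(\theta)$. In ordinary SARAH, an error of size $\theta\|v_0\|$ is harmful because $v_t$ can become much smaller than $v_0$. The stopping rule prevents this.

**Lemma 3.** *Under Assumptions 1 and 2 and condition (4),*

$$V_T\ge\tfrac\gamma2\,T\|v_0\|^2\qquad\text{and}\qquad \mathbb E[P(w_T)]\le P(w_0)-\tfrac\eta4\mathbb E[V_T].$$

Lemma 3 controls the number of inner steps. To count full gradients, set

$$\kappa=\frac{1+\sqrt\gamma}2,\qquad\lambda=\log\frac1\kappa,\qquad\psi(w)=\log\max\Big\{1,\frac{\|\nabla P(w)\|}{\kappa\sqrt\epsilon}\Big\}.$$

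Let $\Lambda=1$ for the clipped option and $\Lambda=\log(2+\eta\sigma m)$ for the last option. The next lemma shows that each loop lowers either $\psi$ or $P$ by a definite amount in expectation.

**Lemma 4.** *Under Assumptions 1 and 2 and condition (4), suppose $\|\nabla P(w_0)\|^2>\epsilon$. For the clipped and last options,*

$$\mathbb E[\psi(w_T)]\le\psi(w_0)-\frac\lambda2+\frac{C\Lambda}{m\epsilon}\mathbb E[V_T].$$

Combining the last two lemmas gives the main result.

**Theorem 1.** *Under Assumptions 1 and 2 and condition (4), SARAH+ with the clipped or last option satisfies*

$$\mathbb E[\mathcal N]\le C\left[n\log\Big(2+\frac{\|\nabla P(\tilde w_0)\|^2}{\epsilon}\Big)+\Big(\frac{n\Lambda}{m}+b\Big)\frac{\Delta}{\eta\epsilon}\right].$$

Since $\|\nabla P(\tilde w_0)\|^2\le2L\Delta$, substituting $b=1$ and $m=n$ gives the following bound.

**Corollary 1.** *Under Assumptions 1 and 2, run the clipped option with $b=1$, $m=n$ and equality in (4). Then*

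$$\mathbb E[\mathcal N]=O\Big(n\log\Big(2+\frac{L\Delta}\epsilon\Big)+\big(L\log n+\sqrt{n\sigma L}\big)\frac\Delta\epsilon\Big).$$

For $\sigma=L$ and $L\Delta/\epsilon\ge\sqrt n\log n$, this is $O(\sqrt nL\Delta/\epsilon)$, which is optimal by [6].

Now let $P$ be *$\tau$-gradient dominated*, meaning that $P(w)-P(w_*)\le\tau\|\nabla P(w)\|^2$ for all $w$. Apply Theorem 1 from an outer iterate with gradient norm $g$, using accuracy $g^2/2$ and a gap of at most $\tau g^2$. The expected cost of this halving is bounded independently of $g$. Repeating it gives linear convergence.

**Corollary 2.** *In the setting of Corollary 1, if $P$ is $\tau$-gradient dominated, then*

$$\mathbb E[\mathcal N]=O\Big(\big(n+\tau L\log n+\tau\sqrt{n\sigma L}\big)\log\Big(2+\frac{L\Delta}\epsilon\Big)\Big).$$

Apart from the factor $\log n$ in one term, this is the rate proved for PAGE in [9].

## 4 Discussions on the Stopping Rule and the Restart Point

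We first remove the stopping rule. By SARAH we mean the method that takes $m$ inner steps and returns either $w_m$, as in [4], or a uniformly random one of $w_0,\dots,w_m$, as in [2].

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $0<\sigma\le L$ and $\epsilon\le cL\Delta/n^2$. For all $\eta\le1/L$, $m$ and $b$, there is a one-dimensional problem satisfying Assumptions 1 and 2, with initial gap at most $\Delta$, on which SARAH has*

$$\mathbb E[\mathcal N]\ge c\min\Big\{\sqrt n,\Big(\frac{n^2\sigma}{L}\Big)^{1/3}\Big\}\frac{L\Delta}\epsilon .$$

**Remark 1.** For $\sigma/L=n^{-a}$ with fixed $0<a<2$, Corollary 1 beats this bound by a power of $n$. Theorem 2 concerns constant parameters. It does not cover schedules that vary between loops.

We next keep the rule and vary the restart point.

**Theorem 3.** *Let $\eta\le1/L$, $m$ and $b$ be arbitrary, put $M=\eta Lm$, and suppose $L\Delta/\epsilon\ge C(2+M)^2$. Each bound below holds on some one-dimensional problem with identical $L$-smooth components and initial gap at most $\Delta$.*

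*(a) For the last option,* $\displaystyle S\ge c\log(2+M)\,\frac{\Delta}{\eta m\epsilon}.$

*(b) For the uniform option,* $\displaystyle \mathbb E[S]\ge\frac{c}{\log^C(2+M)}\cdot\frac{L\Delta}\epsilon .$

Recall that $\mathcal N\ge nS$. With $\sigma=L$ and the parameters of Corollary 1, part (a) and Theorem 1 show that the last option has worst-case complexity $\Theta(\sqrt n\log n\cdot L\Delta/\epsilon)$ for small $\epsilon$.

By part (b), the uniform option needs as many full gradients as GD, up to a polylogarithmic factor. Thus the restart rule used to analyze SARAH in [2] loses almost all the benefit of variance reduction when it is applied to an adaptively stopped loop.

**Remark 2.** With batch size $b$, $m=\lceil n/b\rceil$ and equality in (4), Theorem 1 gives Corollary 1 with $L\log n$ replaced by $bL\log n$. Batch sizes up to $\sqrt{n\sigma/L}/\log n$ therefore leave the order of the complexity unchanged.

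**Remark 3.** The cap $m$ is needed even for convex components. Take $n=2$, $b=1$, $f_1'(w)=\max\{-1,\min\{w,1\}\}$, $f_2=0$ and $w_0=-1$. If the first $\lceil4/\eta\rceil$ samples all equal $2$, then $v_t=-1/2$ for all $t$. With positive probability, an uncapped loop therefore never stops and $P(w_t)\to\infty$.

## 5 Conclusion

The stopping rule of SARAH+ keeps the steps large compared with the error made early in a loop. This permits larger learning rates on weakly convex components and gives a polynomial advantage over SARAH. The clipped restart attains the optimal rate on general smooth sums, the last iterate loses a logarithm, and a uniformly chosen computed iterate loses nearly the whole gain over GD.

---

# Supplementary Material

## A Technical Proofs

### A.1 Proof of Lemma 1

Let $f$ be any average of components. Put $\delta=w_j-w_{j-1}=-\eta v_{j-1}$ and $y=\nabla f(w_j)-\nabla f(w_{j-1})$. The function $f+\frac\sigma2\|\cdot\|^2$ is convex and $(L+\sigma)$-smooth, so cocoercivity gives $\|y+\sigma\delta\|^2\le(L+\sigma)(y+\sigma\delta)^\top\delta$. This has the two equivalent forms

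$$\|y\|^2\le(L-\sigma)y^\top\delta+\sigma L\|\delta\|^2,\qquad\Big\|y-\frac{L-\sigma}2\delta\Big\|\le\frac{L+\sigma}2\|\delta\|.\tag{5}$$

For the batch $I_j$, the first form reads $\|y_j\|^2\le q_j$. Also $y_j^\top\delta\le L\|\delta\|^2$, which gives $q_j\le L^2\|\delta\|^2$. The second form gives

$$\|v_j\|\le\Big(1-\frac{\eta(L-\sigma)}2+\frac{\eta(L+\sigma)}2\Big)\|v_{j-1}\|.$$

This proves (2).

Next, $-2y_j^\top v_{j-1}=\|v_{j-1}\|^2-\|v_j\|^2+\|y_j\|^2$. Since $\eta(L-\sigma)\|y_j\|^2\le q_j$, we obtain

$$q_j\le\frac{\eta(L-\sigma)}2\big(\|v_{j-1}\|^2-\|v_j\|^2\big)+\frac{q_j}2+\eta^2\sigma L\|v_{j-1}\|^2 .$$

Rearranging and summing proves the first part of (3).

By the variance formula for sampling without replacement,

$$\mathbb E[\|\xi_j-\xi_{j-1}\|^2\mid\mathcal F_j]\le\frac\rho n\sum_{i=1}^n\|\nabla f_i(w_j)-\nabla f_i(w_{j-1})\|^2.$$

Apply the first form of (5) to each component. Its right side is affine in $y$, so its average over $i$ is $\mathbb E[q_j\mid\mathcal F_j]$. ∎

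### A.2 Proof of Lemma 2

We use the following consequence of [11, Theorem 3.4]. Suppose a martingale in $\mathbb R^d$ starts at $0$, has increments of norm at most $a$, and has conditional increment variances summing to at most $B$. Then its norm ever reaches $r$ with probability at most $2\exp(-r^2/(2B+2ar/3))$.

Write $g=\|v_0\|$ and $x=\eta L$. The case $g=0$ is trivial. Taking $c_0\le\theta\log2$ ensures $x\le\theta$.

Call a step $1\le j<T$ *early* if $2\eta\sigma V_j\le g^2$, and *late* otherwise. Both events are $\mathcal F_j$-measurable, and the early steps precede the late ones. For $t<T$ we have $\xi_t=\xi_t'+\xi_t''$, where the martingales $\xi'$ and $\xi''$ collect the early and late increments.

*Late steps.* If a late step exists, then $g^2<2\eta\sigma V_T$. By (3), the sum of $q_j$ over late steps is therefore always at most $4\eta^2\sigma LV_T$. Doob's inequality and (3) give

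$$\mathbb E\max_t\|\xi''_t\|^2\le16\rho\eta^2\sigma L\,\mathbb E[V_T]\le\frac{16c_0^2}m\mathbb E[V_T].$$

*Early steps.* By (2), $\|v_i\|^2-\|v_{i-1}\|^2\le3\eta\sigma\|v_{i-1}\|^2$. For early $j$ this yields $\|v_{j-1}\|^2\le g^2+3\eta\sigma V_j\le4g^2$. Lemma 1 then gives

$$\|\xi_j-\xi_{j-1}\|\le4xg,\qquad0\le q_j\le4x^2g^2,\qquad\sum_{\text{early }j}q_j\le2xg^2 .$$

Let $W=\sum_{\text{early }j}\mathbb E[q_j\mid\mathcal F_j]$. A random variable $Z\in[0,1]$ satisfies $\mathbb E e^{-Z}\le e^{-\mathbb EZ/2}$. Applying this conditionally at each early step shows that

$$\mathbb E\exp\Big(\frac{W/2-\sum_{\text{early }j}q_j}{4x^2g^2}\Big)\le1.$$

Hence $\mathbb P(W>8xg^2)\le e^{-1/(2x)}$.

Stop $\xi'$ just before the partial sums of $W$ exceed $8xg^2$. Apply the cited inequality with $a=4xg$, $B=8xg^2$ and $r=\theta g$. The event $\mathcal B=\{\max_t\|\xi_t'\|>\theta g\}$ thus satisfies

$$\mathbb P(\mathcal B)\le3e^{-\theta^2/(20x)}\le3(2m)^{-\theta^2/(20c_0)}.$$

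We always have $\|\xi_t'\|\le4mg$. So $R=\max_t\|\xi''_t\|+4mg\,\mathbf 1_{\mathcal B}$ satisfies the first claim. Since $g^2\le V_T$,

$$\mathbb E[R^2]\le\Big(32c_0^2+96m^3(2m)^{-\theta^2/(20c_0)}\Big)\frac{\mathbb E[V_T]}m .$$

For small enough $c_0$, the bracket is at most $\theta^2$ for all $m\ge1$. ∎

### A.3 Proof of Lemma 3

The stopping rule gives $\|v_t\|^2>\gamma\|v_0\|^2$ for $t\le T-2$, and $V_T\ge\|v_0\|^2$. Thus $V_T\ge\gamma\max\{1,T-1\}\|v_0\|^2$, which proves the first claim.

By smoothness, $\nabla P(w_t)=v_t-\xi_t$ and $\eta L\le1/4$,

$$P(w_{t+1})\le P(w_t)-\eta\|v_t\|^2+\eta\,\xi_t^\top v_t+\frac{\eta^2L}2\|v_t\|^2\le P(w_t)-\frac{3\eta}8\|v_t\|^2+\frac\eta2\|\xi_t\|^2 .$$

Lemma 2 and the first claim give

$$\mathbb E\sum_{t<T}\|\xi_t\|^2\le2\theta^2\|v_0\|^2\,\mathbb E[T]+2m\,\mathbb E[R^2]\le\frac{6\theta^2}\gamma\mathbb E[V_T]\le\frac14\mathbb E[V_T].$$

Sum the descent inequality over $t<T$ and take expectations. ∎

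### A.4 Proof of Lemma 4

Write $g=\|v_0\|>\sqrt\epsilon$. Smoothness and Lemma 2 give

$$\|\nabla P(w_T)\|\le(1+\eta L)\|v_{T-1}\|+\theta g+R.$$

If $T<J$, then $\|v_{T-1}\|\le\sqrt\gamma\,g$. Since $(1+\theta)\sqrt\gamma+\theta\le\kappa$, in all cases

$$\max\{\|\nabla P(w_T)\|,\kappa\sqrt\epsilon\}\le\kappa g+R+2\|v_{T-1}\|\mathbf 1_{\{T=J\}}.$$

Put $Y=\mathbf 1_{\{T=J\}}\log(1+4\|v_{T-1}\|/g)$. Using $\kappa\ge1/2$, we get

$$\psi(w_T)-\psi(w_0)\le-\lambda+\frac{2R}g+Y\le-\frac\lambda2+\frac{2R^2}{\lambda\epsilon}+Y .$$

By Lemma 2, it suffices to prove $\mathbb E[Y]\le C\Lambda\,\mathbb E[V_T]/(mg^2)$.

*Last option.* Suppose $T=m$. Let $k=\min\{m,\lceil1/(\eta\sigma)\rceil\}$, with $k=m$ if $\sigma=0$. By (2), each of the last $k$ terms of $V_m$ is at least $e^{-2}\|v_{m-1}\|^2$. Also $m/k\le1+\eta\sigma m$. The quantity $z=V_m/(mg^2)$ is at least $\gamma/2$ by Lemma 3. Hence

$$Y\le\log\Big(1+4e\sqrt{(1+\eta\sigma m)z}\Big)\le C\log(2+\eta\sigma m)\,z .$$

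*Clipped option.* Condition on all the batches. Let $T^\circ$ be the length of the loop with cap $m$, so that $T=\min\{J,T^\circ\}$. Put $p_j=\mathbb P(J\ge j)=(m-j+1)/m$ and $z_j=4\|v_{j-1}\|/g$. Averaging over $J$ gives

$$\mathbb E_J[Y]=\frac1m\sum_{j=1}^{T^\circ}\log(1+z_j),\qquad\mathbb E_J[V_T]=\sum_{j=1}^{T^\circ}p_j\|v_{j-1}\|^2,\qquad\mathbb E_J[T]=\sum_{j=1}^{T^\circ}p_j\ge\frac{T^\circ}2 .$$

For $z\ge0$ and $p>0$ we have $\log(1+z)\le\sqrt z\le pz^2+p^{-1/3}$. The second inequality follows by comparing $z$ with $p^{-2/3}$.

The sequence $p_j^{-1/3}$ is increasing, and its mean over $1\le j\le m$ is at most $3/2$. So $\sum_{j\le T^\circ}p_j^{-1/3}\le\frac32T^\circ\le3\,\mathbb E_J[T]$. With Lemma 3,

$$\mathbb E[Y]\le\frac1m\Big(\frac{16\,\mathbb E[V_T]}{g^2}+3\,\mathbb E[T]\Big)\le\Big(16+\frac6\gamma\Big)\frac{\mathbb E[V_T]}{mg^2}.\qquad∎$$

### A.5 Proof of Theorem 1

Let $T^{(s)}$ and $V^{(s)}$ be the values of $T$ and $V_T$ in loop $s$. The event $\{s\le S\}$ is determined before that loop begins, and on it $\|\nabla P(\tilde w_{s-1})\|^2>\epsilon$.

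Apply Lemma 3 conditionally, sum over $s\le\min\{S,k\}$, and let $k\to\infty$. This gives

$$\mathbb E\sum_{s\le S}V^{(s)}\le\frac{4\Delta}\eta,\qquad\mathbb E\sum_{s\le S}T^{(s)}\le\frac{8\Delta}{\gamma\eta\epsilon}.$$

Summing Lemma 4 in the same way and using $\psi\ge0$ gives

$$\frac\lambda2\,\mathbb E[S]\le\psi(\tilde w_0)+\frac{4C\Lambda\Delta}{\eta m\epsilon}.$$

The theorem follows from $\mathcal N\le n(S+1)+2b\sum_{s\le S}T^{(s)}$. ∎

### A.6 Proof of Theorem 2

Rescale so that $L=\Delta=1$, and put $A=\min\{\sqrt n,(n^2\sigma)^{1/3}\}$. Both instances below start at $0$.

**Step 1: conservative parameters.** Let all $f_i$ equal $P$. Let $P'=-2\sqrt\epsilon$ up to the point $1/(4\sqrt\epsilon)$, and $P''=1$ afterwards. The gap is $1/2+2\epsilon\le1$. The outer iterates must advance by at least $1/(8\eta\epsilon)$ steps, and each step costs at least $\max\{b,n/m\}$ calls on average.

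This proves the theorem unless

$$\nu:=\eta/b\ge C_0/A\qquad\text{and}\qquad M:=\eta m\ge C_0n/A,$$

where $C_0$ is a large absolute constant. Assume these inequalities. They imply

$$A\ge1,\qquad b\le n/2,\qquad\nu\ge n^{-1/2},\qquad M\ge C_0\sqrt n,\qquad\sigma M\ge A^2/n .$$

**Step 2: a persistent error.** Let $\chi_i=1$ for $\lfloor n/2\rfloor$ indices, $\chi_i=-1$ for as many others, and $\chi_i=0$ for any remaining index. Put

$$f_i'=P'+\chi_i\phi,\qquad\phi(w)=\tfrac12\min\{\max\{w,0\},\tfrac12\},\qquad P'(w)=\tfrac w2-1\quad(w\le2).$$

Step 3 extends $P$ with $P''\in[-\sigma,1]$, so Assumptions 1 and 2 hold.

Consider the first loop. All secant slopes of the $f_i'$ are at most $1$ and $\eta\le1$, so $v_t\le0$ and $w_t$ is nondecreasing. With $\bar\chi_j$ the mean of $\chi_i$ over $I_j$,

$$\xi_t=\sum_{j\le t}\bar\chi_j\,[\phi(w_j)-\phi(w_{j-1})],\qquad|\xi_t|\le\phi(w_t)\le\tfrac14 .$$

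While $w_t\le1/2$, the speed $-v_t$ lies in $[1/2,1]$. So from time $t_0=\lceil1/\eta\rceil$ onward, $\xi_t$ has a constant value $\xi$.

The increments of $\phi(w_j)$ are predictable, lie in $[0,\eta/2]$ and sum to $1/4$. At most $2/\eta$ of them are nonzero. Their squares therefore sum to a number in $[\eta/32,\eta/8]$.

We have $\mathbb E\bar\chi_j=0$ and $\mathbb E\bar\chi_j^2\ge1/(3b)$. Hoeffding's bound, which also holds without replacement [12], gives $\mathbb Ee^{r\bar\chi_j}\le e^{r^2/(2b)}$. Hence $Z=-\xi/\sqrt\nu$ satisfies

$$\mathbb EZ=0,\qquad\mathbb EZ^2\ge1/96,\qquad\mathbb Ee^{rZ}\le e^{r^2/16}\quad(r\in\mathbb R).$$

In particular, $\mathbb EZ^4$ is bounded by an absolute constant. By Hölder's inequality, $2\,\mathbb EZ_+=\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}(\mathbb EZ^4)^{-1/2}$. The Paley–Zygmund inequality for $Z_+$ now gives an absolute $\alpha\in(0,1/4]$ such that

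$$\mathbb P(\xi\le-2a)\ge\alpha,\qquad\text{where }a=\alpha\sqrt\nu .$$

**Step 3: a hill.** Put $D=aM/16$ and $\beta=\min\{a,\sigma D\}$. Since $\min\{1,\sigma M\}\ge A^2/n$,

$$\beta a\ge\frac{\alpha^2\nu A^2}{16n}\ge\frac{\alpha^2A}{16n}\ge256\sqrt\epsilon,\tag{6}$$

where the last step uses $\epsilon\le c/n^2$. Extend $P'$ continuously as follows.

1. It keeps slope $1/2$ until it equals $\beta$, at $w=2+2\beta$.
2. It stays constant over a length $D$.
3. It falls with slope $-\sigma$ until it equals $-2\sqrt\epsilon$, at a point $z$.
4. It stays constant on $[z,z+\ell]$, where $\ell=\beta D/(4\sqrt\epsilon)$.
5. It has slope $1$ afterwards.

By (6), $\beta\ge2\sqrt\epsilon$ and $\ell\ge4M$. Piece 3 thus has length at most $2D$, and its net contribution to $P$ is nonnegative. Piece 2 raises $P$ by $\beta D$, while pieces 4 and 5 lower it by at most $\beta D/2+2\epsilon\le\beta D$. So $w_*=2$ is a global minimizer and the gap is $1$.

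**Step 4: the first loop crosses the hill.** For $w\ge0$ we have $P'(w)\ge-1$, so the speed is at most $2$. Hence $w_t\le2M\le z+\ell/2$ for $t\le m$.

Suppose $\xi\le-2a$. For $t\ge t_0$ the speed is at least $2a-P'(w_t)$. While $w_t<2+2\beta$, each step multiplies $2+4a-w_t$ by at most $1-\eta/2$. So the point $2+2\beta$ is reached within $O(\log n)/\eta$ steps.

After that the speed is at least $a$, and $z$ is reached within $\lceil3D/(a\eta)\rceil=\lceil3m/16\rceil$ more steps. For large $C_0$ the total is at most $m/2$.

Under either output rule, therefore, $\tilde w_1\in[z,z+\ell/2]$ with probability at least $\alpha/2$. On $[z,z+\ell]$ every $f_i'$ is constant and no point is $\epsilon$-accurate. A loop there advances by at most $2\sqrt\epsilon M$. So at least

$$\frac{\ell}{4\sqrt\epsilon M}=\frac{\beta a}{256\,\epsilon}$$

further loops are needed. Each costs at least $n$ calls, and (6) gives $\mathbb E[\mathcal N]\ge cA/\epsilon$. ∎

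### A.7 Proof of Theorem 3

**Prescribing the gradients.** Put $u=\lceil2\log(1/\gamma)/(\eta L)\rceil$, so that $cM\le m/u\le CM$. Take any *heights* $h_0,\dots,h_N\ge0$ with $|h_{t+1}-h_t|\le2/u$. Define

$$g_t=\sqrt{2\epsilon}\,\gamma^{-h_t/2},\qquad z_0=0,\qquad z_{t+1}=z_t+\eta g_t .$$

Let $P'$ interpolate the values $P'(z_t)=-g_t$ linearly. Make it constant to the left of $z_0$ and give it slope $L$ to the right of $z_N$.

Since $|g_{t+1}/g_t-1|\le e^{\eta L/2}-1\le\eta L$, the function $P$ is $L$-smooth. Its gap from $z_0$ is at most

$$4\epsilon\eta\sum_{t<N}\gamma^{-h_t}+\frac\epsilon L\gamma^{-h_N}.\tag{7}$$

Let all $f_i$ equal $P$ and start at $z_0$. The algorithm then moves along the points $z_t$, none of which is $\epsilon$-accurate. We call the indices $t$ *sites*. A loop started at site $a\le N-m$ ends at

$$\min\big\{a+m,\ 1+\inf\{t>a:h_t\le h_a-1\}\big\}.\tag{8}$$

The same formula holds for any loop whose end, so computed, is at most $N$.

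**Proof of (a).** Let $k$ be the largest nonnegative integer with $\gamma^{-k}\le m/u$ and $k(u+1)\le m$, or $0$ if there is none. Then $k+1\ge c\log(2+M)$.

Repeat the following period, which starts and ends at height $0$:

- $m-ku$ level steps;
- $ku$ steps that each rise by $1/u$;
- $k$ stairs, each made of $u$ steps that fall by $1/u$ and one level step.

By (8), the first loop of a period ends at the top of the rise, and each stair takes exactly one loop. So a period takes $k+1$ loops. The sum of $\gamma^{-h_t}$ over a period is at most $Cm$, by a geometric series. By (7), we can use $\lfloor c\Delta/(\eta m\epsilon)\rfloor\ge1$ periods. This proves (a).

**Proof of (b).** If $m<128u$, take all heights zero and $N=\lfloor\Delta/(8\eta\epsilon)\rfloor$. Then $S\ge N/m\ge cL\Delta/\epsilon$. Assume from now on that $m\ge128u$.

The starting sites form a nondecreasing Markov chain: from $a$, the next start is uniform between $a$ and the site (8). This chain is unaffected by adding a constant to all heights.

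A *block* $B$ is a finite sequence of nonnegative heights, with increments at most $2/u$ in absolute value, that begins and ends at $0$. Start the chain at a uniformly random site of $B$. Let $F(B)\ge1$ be the infimum, over all continuations to the right, of the expected number of loops that start in $B$.

*Step 1: enlarging a block.* Let $B$ have $\ell\ge32u$ sites. Let $r$ be an integer with $4\le r\le\ell/(8u)$ and $3r\ell\le m$. Put $\delta=1/(ru)$ and $p_i=2-i\delta$. For $1\le i\le r$, *cell $i$* consists of:

- a copy of $B$ raised by $p_{i-1}$;
- a *plateau* of $\ell$ sites at height $p_i$;
- a *trough* of $2u$ sites, with heights $p_i-(1-\delta)\min\{j,2u-j\}/u$ for $j=1,\dots,2u$.

The block $B'$ consists of the $u$ heights $2j/u$ for $0\le j<u$, then cells $1,\dots,r$, then the $u$ heights $p_r(1-j/u)$ for $1\le j\le u$. It satisfies $2r\ell\le|B'|\le3r\ell$, and its maximum exceeds that of $B$ by at most $2$. We claim that

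$$F(B')\ge\frac r{144}F(B).\tag{9}$$

The bottom of trough $i$ has height $p_i-1+\delta$, and the bottom of trough $i+1$ has height $p_i-1$. So for $i<r$, a loop from plateau $i$ passes trough $i$ and ends one site after the bottom of trough $i+1$. Copy $i+1$ has heights at least $p_i$, so loops from it end no later than that site.

When the chain leaves plateau $i$, it is uniform on a set consisting of copy $i+1$, plateau $i+1$ and at most $4u$ trough sites. It lands in a trough with probability at most $2u/\ell$.

Suppose it lands in the copy. When it leaves the copy, it is conditionally uniform on an interval that begins at the first site of plateau $i+1$ and contains at most $2u$ trough sites. It misses that plateau with probability at most $2u/\ell$.

Thus from plateau $i$ the chain reaches plateau $i+1$ with probability at least $1-4u/\ell$. Since $r\le\ell/(8u)$, it reaches any given later plateau with probability at least $1/2$.

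The first loop from plateau $i$ covers at most $4\ell$ sites, including all of copy $i+1$. With probability at least $1/4$ the next start lies in that copy, and it is then uniform there. In that case the copy contributes at least $F(B)$ loops in expectation.

Finally, a uniform site of $B'$ lies on a plateau with $i\le r/2$ with probability at least $\lfloor r/2\rfloor/(3r)\ge1/9$. At least $r/2$ copies follow such a plateau. So $F(B')\ge\frac19\cdot\frac r2\cdot\frac12\cdot\frac14F(B)$, which is (9).

*Step 2: iterating.* Begin with the block of $32u$ zeros. While the current length $\ell$ is at most $m/48$, apply Step 1 with

$$r=\min\{\lfloor\ell/(8u)\rfloor,\ \lfloor m/(12\ell)\rfloor\}.$$

If the first term is the minimum, then $\ell/(8u)$, which starts at $4$, is at least squared. Otherwise the new length is at least $m/12$ and the process ends.

It therefore ends after $k$ rounds, where $2^k\le C\log(2+M)$. The final block $B$ has heights at most $2k$, and by (9),

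$$\frac m{48}<|B|\le\frac m4,\qquad\frac{F(B)}{|B|}\ge\frac{432^{-k}}{32u}.\tag{10}$$

*Step 3: repeating the final block.* Repeat $B$ periodically up to the site $N=\lfloor\gamma^{2k}\Delta/(8\eta\epsilon)\rfloor$. Since $\gamma^{-2k}\le C(2+M)$, the hypothesis on $\epsilon$ ensures that $N\ge2m$ and that (7) is at most $\Delta$.

Call a loop *full* if it starts at a height below $1$. By (8), such a loop has length $m$. Any other loop ends no later than the first site of the next copy of $B$, which has height $0$. So the starts of consecutive full loops are at most $m+|B|\le2m$ apart. The first loop is full, and hence the first $\lfloor N/(2m)\rfloor$ full loops all end by site $N-m$.

A full loop from $a$ covers whole copies of $B$ inside $(a,a+m]$ with at least $m/2$ sites in total. With probability at least $1/3$, the next start lies in one of these copies, and it is then uniform in that copy. No copy can be entered in this way twice, because the chain is nondecreasing. By (10),

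$$\mathbb E[S]\ge\Big\lfloor\frac N{2m}\Big\rfloor\frac{F(B)}3\ge c\,432^{-k}\frac Nu\ge c\Big(\frac{\gamma^2}{432}\Big)^k\frac{L\Delta}\epsilon .$$

Since $2^k\le C\log(2+M)$, this proves (b). ∎
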